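\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{rmrk}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert_2}
\newcommand{\Prb}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}

\title{On Restarted SGD's Convergence: A Proof by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restarted Stochastic Gradient Descent (SGD) resets its learning rate after runs of
increasing, possibly random, length. A theorem of Patel (2017) states that, on smooth
strongly convex problems, the iterates at the restarts converge in probability whenever a
sequence $A_k$, which measures accumulated noise, tends to zero. We give a shorter proof
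under the same hypotheses. Within each run, the mean squared error is at most a constant
times $A_k$, and the constants stay bounded from run to run. This argument (1) needs no
separate bias term and no expansion over earlier runs, (2) avoids a conditional inequality
in the original proof which can fail, and (3) gives a mean square error bound with a sharp
leading constant.
\end{abstract}

\section{Introduction}
Stochastic Gradient Descent (SGD), which goes back to \citet{robbins1951}, minimizes a
risk $R(\beta) = \E{l(Z,\beta)}$ through the iteration
\[
\theta_{k+1} = \theta_k - \alpha_k \dot{l}(Z_{k+1},\theta_k),
\]
where $Z_1,Z_2,\ldots$ are independent copies of $Z$ and $\dot l = \nabla_\beta l$. The
learning rate $\alpha_k>0$ must decay to suppress the noise, but progress becomes slow once
it has decayed. One remedy, studied numerically by \citet{loshchilov2017}, is to reset the
learning rate from time to time while keeping the current iterate. \citet{patel2017}
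allowed these restarts to occur at random times and, in Theorem 3 of that paper, gave a
sufficient condition for convergence with a general learning rate.

Later analyses concern other schedules: cosine rates with deterministic restarts
\citep{li2021}, rates lying between two non-increasing envelopes \citep{wang2021}, and
prescribed runs whose rate shrinks at each restart \citep{elhishi2026}. These do not cover
Patel's setting, and the original proof is the only one of that theorem known to us. It
splits the error into a bias term and a noise term, and follows both through every earlier
run.

We show that this bookkeeping is unnecessary. Our tool is classical: bound the solution of
a recursive inequality by induction against a comparison sequence \citep{chung1954}, with a
constant large enough to cover both the noise and the initial error. For rates of order
$1/k$, this is done by \citet[Section 2.1]{nemirovski2009} and
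\citet[Theorem 4.7]{bottou2018}. \citet[Theorem 2.1 and Corollary 2.6]{jiang2024} treat
more general rates under regularity conditions, and also observe that the noise term
dominates the initial error. Our contribution is to take the sequence in Patel's hypothesis
as the comparison sequence, which requires no regularity of the learning rate, and to show
that the comparison survives the restarts. Specifically,
\begin{enumerate}
\item in Section \ref{sec:restarting}, we set out the problem, the procedure and the
theorem.
\item in Section \ref{sec:comparing}, we explain the comparison, state the sharp error
bound which it yields, and contrast it with the original proof.
\end{enumerate}
Section \ref{sec:conclusions} concludes. Appendix \ref{app:proofs} contains the proofs,
which rely on none of the cited results.

\section{Restarting} \label{sec:restarting}
In Subsection \ref{sub:problem}, we list the assumptions on the risk. In Subsection
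\ref{sub:details}, we define restarted SGD and state the theorem. The setting throughout is
that of \citet[Sections 2.3 and 3.2]{patel2017}.

\subsection{Problem Definition} \label{sub:problem}
Let $l:\mathbb{R}^p\times\mathbb{R}^d\to\mathbb{R}$ be differentiable and let $Z$ be a
random vector in $\mathbb{R}^p$. We assume that
\begin{enumerate}
\item $R(\beta)=\E{l(Z,\beta)}$ is differentiable and $\sigma$-strongly convex, with
$\sigma>0$;
\item $g=\nabla R$ is $L$-Lipschitz, and $g(\beta)=\mathbb{E}[\dot l(Z,\beta)]$ for every
$\beta$;
\item the covariance matrix $\Sigma(\beta)$ of $\dot l(Z,\beta)$ has spectral norm at most
$C$ for every $\beta$.
\end{enumerate}

\begin{problem} \label{problem}
From independent copies of $Z$, find the minimizer $\beta^*$ of $R$.
\end{problem}

Since $g(\beta^*)=0$, the assumptions give
\begin{equation} \label{eq:basic}
(\beta-\beta^*)'g(\beta)\ge\sigma\norm{\beta-\beta^*}^2,\qquad
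\norm{g(\beta)}\le L\norm{\beta-\beta^*},\qquad
\operatorname{tr}\Sigma(\beta)\le V:=dC.
\end{equation}
The first two inequalities force $\sigma\le L$.

\subsection{Mathematical Details} \label{sub:details}
Fix positive numbers $\alpha_0,\alpha_1,\ldots$ and any $\theta_{0,0}\in\mathbb{R}^d$.
Arrange the independent copies of $Z$ in an array $\{Z_{j,k}: j\ge0,\ k\ge1\}$. Run $j$
uses row $j$ of the array, and passes its iterate number $\tau_{j+1}$ to the next run:
\[
\theta_{j,k+1}=\theta_{j,k}-\alpha_k\dot l(Z_{j,k+1},\theta_{j,k})\quad(k\ge0),
\qquad
\theta_{j+1,0}=\theta_{j,\tau_{j+1}}.
\]
Note that $\theta_{j,k}$ is defined for every $k$, including $k>\tau_{j+1}$. The run length
$\tau_{j+1}$ is a stopping time for the filtration generated by
$\theta_{j,0},\theta_{j,1},\ldots$, and we require that
\begin{enumerate}
\item[(T1)] $0=\tau_0<\tau_1<\tau_2<\cdots$ almost surely, so that $j\le\tau_j<\infty$;
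\item[(T2)] for each $j\ge0$ and each $k\ge1$, the variables $\tau_{j+1}$ and
$\norm{\theta_{j,k}-\beta^*}$ are independent.
\end{enumerate}
The $j$th restart occurs after $S_j=\tau_0+\cdots+\tau_j$ steps in total, at the point
$\theta_{S_j}:=\theta_{j,0}$. Finally, put
\[
q_k=1-2\alpha_k\sigma+\alpha_k^2L^2
\qquad\text{and}\qquad
A_k=\alpha_k^2+\sum_{i=0}^{k-1}\alpha_i^2\prod_{m=i+1}^{k}q_m .
\]
Then $q_k\ge(1-\alpha_k\sigma)^2\ge0$, and the definition of $A_k$ says exactly that
\begin{equation} \label{eq:A}
A_0=\alpha_0^2,\qquad A_k=q_kA_{k-1}+\alpha_k^2\quad(k\ge1).
\end{equation}

\begin{theorem}[Patel, 2017, Theorem 3] \label{thm}
Suppose that $\limsup_{k\to\infty} A_k=0$. Then, for restarted SGD on Problem
\ref{problem}, $\theta_{S_j}\to\beta^*$ in mean square, and hence in probability, as
$j\to\infty$.
\end{theorem}

\begin{rmrk}
Positivity of the learning rate is part of the definition of SGD in
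\citet[Section 1]{patel2017}. Our proof of Theorem \ref{thm} uses only $\alpha_0>0$. Some
such condition is needed, since $\alpha_k\equiv0$ gives $A_k\equiv0$ and iterates which
never move.
\end{rmrk}

\section{Comparing} \label{sec:comparing}
In Subsection \ref{sub:mechanism}, we describe why Theorem \ref{thm} holds and state a
quantitative version. In Subsection \ref{sub:original}, we identify the steps of the
original proof which are no longer needed.

\subsection{Mechanism of Convergence} \label{sub:mechanism}
A run inherits an error from its predecessor, but this error can be counted as extra noise
in the run's first step. The mean squared error then obeys the recursion \eqref{eq:A}, as
an inequality and up to a constant factor $M_j$, so it is at most $M_jA_k$ after $k+1$
steps. A long run ends where $A_k$ is small, so it passes on only a small fraction of $M_j$
to $M_{j+1}$. The constants $M_j$ are therefore bounded, and the theorem follows.

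In fact, the constants converge to the noise level $V=dC$, which gives the following bound.

\begin{cor} \label{cor}
Under the hypotheses of Theorem \ref{thm},
\[
\limsup_{j\to\infty}\frac{\E{\norm{\theta_{S_j}-\beta^*}^2}}{\E{A_{\tau_j-1}}}\le dC .
\]
If $l(z,\beta)=\frac12\norm{\beta-z}^2$, $\sigma=L=1$, and $Z$ has covariance $CI_d$, then
the ratio converges to $dC$.
\end{cor}

\subsection{Relation to the Original Proof} \label{sub:original}
Both proofs begin with the standard one-step estimate for SGD and end with Markov's
inequality. Table \ref{table} shows what happens in between.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l p{0.44\textwidth} p{0.31\textwidth}@{}}\toprule
Stage & \citet{patel2017} & Appendix \ref{app:proofs} \\ \midrule
Within a run & Tracks both $A_k$ and $\gamma_k=q_0\cdots q_k$, and later needs
$\gamma_k\to0$ & Compares with $A_k$ alone, in \eqref{eq:compare} \\
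At a restart & Conditions the iterates on the restart times & Takes one weighted average,
in \eqref{eq:restart} \\
Across runs & Expands over all earlier runs, splits the expansion at a threshold, bounds it
by three suprema and a geometric series, and applies dominated convergence & Notes that
$M_{j+1}\le\max\{2V,M_j\}$ for large $j$ \\ \bottomrule
\end{tabular}
\caption{The two proofs of Theorem \ref{thm}.}
\label{table}
\end{table}

Dropping the conditioning also closes a gap. A stopping time may depend on the latest
observation, so the last stochastic gradient of a run need not be unbiased once the run's
length is known. For $j=0$, the first inequality of the original proof reads
\begin{equation} \label{eq:original}
\E{\norm{\theta_{0,\tau_1}-\beta^*}^2 \,\middle|\,
\tau_1,\theta_{0,0},\ldots,\theta_{0,\tau_1-1}}
\le(1-2\alpha\sigma+2\alpha^2L^2)\norm{\theta_{0,\tau_1-1}-\beta^*}^2+C\alpha^2,
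\end{equation}
where $\alpha=\alpha_{\tau_1-1}$. The hypotheses do not imply this.

\begin{example}
Let $d=1$, let $l(z,\beta)=\frac12(\beta-z)^2$, and let $Z$ be uniform on $\{-1,1\}$, so
that $\beta^*=0$ and $\sigma=L=C=1$. Take $\theta_{0,0}=0$ and $\alpha_k=1/(k+1)$. Then
$A_k=1/(k+1)$, and $\theta_{0,k}$ is the average of $Z_{0,1},\ldots,Z_{0,k}$. Let
$\tau_1=2$ if $Z_{0,2}=1$ and $\tau_1=3$ otherwise, and let $\tau_j=j+2$ for $j\ge2$.

Condition (T1) is clear, and $\tau_1$ is a stopping time because
$Z_{0,2}=2\theta_{0,2}-\theta_{0,1}$. Negating all the observations preserves their law and
every $|\theta_{0,k}|$, while it exchanges the two values of $\tau_1$. Hence (T2) holds.
However, on the event $\{\tau_1=2,\ \theta_{0,1}=1\}$, which has probability $1/4$, the
left side of \eqref{eq:original} is $1$ and the right side is $3/4$.
\end{example}

\section{Conclusions} \label{sec:conclusions}
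We proved Patel's convergence theorem for restarted SGD, under its original hypotheses, by
comparing the mean squared error directly with the sequence $A_k$. The same comparison gave
an error bound whose leading constant is attained in mean estimation.

Condition (T2) enters the proof only in \eqref{eq:restart}. A natural next step is to find
substitutes for that step which cover restart rules that do depend on the error, such as
rules based on an estimate of the gradient's norm.

\appendix
\section{Proofs} \label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm}]
Write $e_{j,k}=\mathbb{E}\big[\norm{\theta_{j,k}-\beta^*}^2\big]$. For fixed $\beta$,
splitting a second moment into mean and variance and then using \eqref{eq:basic} gives
\begin{align*}
\E{\big\Vert\beta-\beta^*-\alpha_k\dot l(Z,\beta)\big\Vert_2^2}
&=\norm{\beta-\beta^*-\alpha_kg(\beta)}^2+\alpha_k^2\operatorname{tr}\Sigma(\beta)\\
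&\le q_k\norm{\beta-\beta^*}^2+V\alpha_k^2 .
\end{align*}
The iterate $\theta_{j,k}$ is a function of the rows before row $j$ and of
$Z_{j,1},\ldots,Z_{j,k}$. It is thus independent of $Z_{j,k+1}$, and so
\begin{equation} \label{eq:step}
e_{j,k+1}\le q_ke_{j,k}+V\alpha_k^2 .
\end{equation}

Suppose that $e_{j,0}$ is finite, as it is for $j=0$, and set
$M_j=V+q_0e_{j,0}/\alpha_0^2$. Then
\begin{equation} \label{eq:compare}
e_{j,k+1}\le M_jA_k\qquad\text{for all }k\ge0 .
\end{equation}
Indeed, for $k=0$ this is \eqref{eq:step}. For $k\ge1$, by \eqref{eq:step}, induction,
$V\le M_j$ and \eqref{eq:A}, we have
$e_{j,k+1}\le q_kM_jA_{k-1}+M_j\alpha_k^2=M_jA_k$.

Now sum over the possible values of $\tau_{j+1}$, and use (T2) on each term:
\begin{equation} \label{eq:restart}
\begin{aligned}
e_{j+1,0}
&=\sum_{k\ge j}\E{\mathbf{1}\{\tau_{j+1}=k+1\}\norm{\theta_{j,k+1}-\beta^*}^2}\\
&=\sum_{k\ge j}\Prb{\tau_{j+1}=k+1}e_{j,k+1}\;\le\; M_j\varepsilon_j,
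\end{aligned}
\end{equation}
where $\varepsilon_j:=\E{A_{\tau_{j+1}-1}}\le\sup_{k\ge j}A_k\to0$ by (T1). In particular,
$e_{j+1,0}$ is finite, so these bounds hold for every $j$.

For all large $j$ we have $q_0\varepsilon_j/\alpha_0^2\le1/2$, and then \eqref{eq:restart}
gives
\[
M_{j+1}\le V+\tfrac12M_j\le\max\{2V,M_j\}.
\]
Hence $\{M_j\}$ is bounded, and $e_{j+1,0}\le M_j\varepsilon_j\to0$. By Markov's
inequality, $\Prb{\norm{\theta_{S_j}-\beta^*}>\delta}\le e_{j,0}/\delta^2\to0$ for every
$\delta>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $e_{j,0}\to0$, we have $M_j\to V$. Also, $\varepsilon_j>0$ because
$A_k\ge\alpha_k^2>0$. Dividing \eqref{eq:restart} by $\varepsilon_j$ proves the upper
bound.

For the stated loss, all three inequalities in \eqref{eq:basic} are equalities, and hence
so is \eqref{eq:step}. Thus $e_{j,1}\ge VA_0$, and $e_{j,k+1}\ge VA_k$ for all $k$ by
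induction and \eqref{eq:A}. The equalities in \eqref{eq:restart} then give
$e_{j+1,0}\ge V\varepsilon_j$, so the ratio converges to $V=dC$.
\end{proof}

\end{document}
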